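# Fitting Label Noise with Linear Classifiers: A Sharp Error Floor for All Log-Concave Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that fits noisy labels can still generalize if it has enough parameters. Wen, Teng and Zhang showed that $p=rn$ parameters are not enough for $n$ samples from an isotropic Gaussian mixture: at flip rate $\rho$, the max-margin classifier keeps a test error of at least $e^{-O(r/\rho)}$. In this work, we find the exact error floor for interpolation and remove the Gaussian assumption. For every mixture of boundedly many log-concave clusters, with arbitrary means and covariances, every interpolating linear classifier has test error at least $\Phi(-b_0)-o(1)$. Here $b_0$ is the positive root of
$$\rho\,\mathbb E(G+b)_+^2+(1-\rho)\,\mathbb E(G-b)_+^2=r,\qquad G\sim\mathcal N(0,1).$$
This value is attained in the two-cluster model under every log-concave noise law, once the signal-to-noise ratio diverges. A positive floor persists at every training error below $\rho$. We also determine the limiting error of SGD under isotropic log-concave noise, which lies strictly above the floor.

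## 1 Introduction

Overparameterized models can fit corrupted labels and still predict well, a phenomenon called benign overfitting (Bartlett et al., 2020). In classification, most guarantees require the dimension $p$ to be much larger than the sample size $n$. Wen, Teng and Zhang (2023) showed that some such requirement is necessary. In an isotropic Gaussian mixture with $p=rn$ and flip rate $\rho$, the limit of SGD has test error at least
$$\min\Big\{\Phi(-2),\ \frac{\rho}{Cr}\exp\Big(-\frac{Cr}{\rho}\Big)\Big\}.\tag{1}$$
This is the central statement of their Theorem 3.1. Its other two statements give vanishing error with clean labels or with early stopping.

The bound (1) leaves three questions open. Its constant is unspecified and sits in the exponent, so it does not say how large a model must be. Its proof uses the Gaussian tail, so bounded features might escape it. Finally, it concerns exact interpolation, while training usually ends sooner.

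Our analysis (Theorem 3.1) addresses all three.

- An explicit floor $\Phi(-b_0)$ holds for all linear interpolators and all mixtures of boundedly many log-concave clusters. Its logarithm is asymptotic to $-r/(2\rho)$ as $r\to\infty$.
- The floor is attained under every log-concave noise law. Noise that is uniform on a cube or a simplex gives the same value as Gaussian noise.
- Any training error bounded away from $\rho$ from below forces a constant test error.
- SGD does not attain the floor. For small target errors, it needs more than four times as many parameters as the best interpolator.

| | Features | Classifiers | Result |
|---|---|---|---|
| Wen et al. (2023) | isotropic Gaussian | max-margin | lower bound (1) |
| Hashimoto et al. (2025) | non-Gaussian, $p\gg n$ | max-margin | bounds with unspecified constants |
| Buna et al. (2026) | Gaussian, shared covariance | all interpolators | lower bound on the rate |
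| Chen and El Alaoui (2026) | isotropic Gaussian, fixed signal, no flips | all interpolators | exact large deviations |
| **This paper** | **log-concave mixtures** | **training error below $\rho$** | **floor, exact at interpolation** |

*Table 1: Results on the test error of linear interpolators in mixture models.*

## 2 Related Works

The closest work is Wen et al. (2023). Their proof of (1) averages the mislabeled points and uses only interpolation. We reuse this averaging in our finite-sample bound. Buna et al. (2026) bound the excess risk of all linear interpolators from below for Gaussian mixtures with a shared covariance. Montanari, Zhong and Zhou (2024) and Chen and El Alaoui (2026) study the range of errors among interpolators for Gaussian features and fixed signal strength.

For Gaussian clusters with a shared covariance, equations like ours follow from the methods of Gardner (1988) and Gordon (1985); see also Deng et al. (2022). Our contribution is that the resulting constant governs all log-concave mixtures. To our knowledge, this was not known.

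**Benign overfitting in mixtures.** Chatterji and Long (2021) and Wang and Thrampoulidis (2022) prove upper bounds under heavy overparameterization. Hashimoto et al. (2025) weaken the distributional assumptions and find a strong-signal regime in which their bounds stop improving with the signal. Tsigler et al. (2025) find a similar effect for least squares. Karhadkar et al. (2024) treat leaky ReLU networks with $p=\Omega(n)$.

**Universality.** Montanari and Saeed (2022) transfer Gaussian asymptotics to other designs, on parameter sets where projections of the data are nearly Gaussian. Yaakoubi et al. (2026) and Zhang et al. (2026) study convex risk minimizers for non-Gaussian designs. A lower bound for all interpolators must cover every direction, including those with strongly non-Gaussian projections. Theorem 4.1 does so. It extends the Gaussian Wasserstein bound of Montanari and Zhou (2022).

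## 3 The Error Floor under Mild Overparameterization

### 3.1 Log-Concave Mixture Model

A cluster $c\in\{1,\dots,K\}$ is drawn with arbitrary probabilities. It determines a clean label $y=y_c\in\{\pm1\}$ and the law of the feature $x\in\mathbb R^p$. An independent sign $s$ equals $-1$ with probability $\rho\in(0,1/2)$. The learner sees $n$ independent copies of $(x,\tilde y)$, where $\tilde y=sy$. For $f(x)=w^\top x+w_0$, define
$$\mathcal L(f)=\mathbb P(yf(x)\le0),\qquad \widehat{\mathcal L}(f)=\tfrac1n\#\{i:\tilde y_if(x_i)\le0\}.$$
For $f\not\equiv0$, the test error on noisy labels is $\rho+(1-2\rho)\mathcal L(f)$.

**Assumption 1.** The distribution may change with $n$.

- **[A1]** The number $K$ is fixed, and each cluster has a log-concave density.
- **[A2]** $p=\lceil rn\rceil$, where $r>1/2$ and $\rho$ are fixed.
- **[A3]** The label $y$ is uniform and $x=y\mu+\epsilon$. The noise $\epsilon$ is independent of $y$ and has a centered log-concave density with covariance $\Sigma$. Moreover, $\mu^\top\Sigma^{-1}\mu\to\infty$.

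The floor needs only [A1] and [A2]. The noisy setting of Wen et al. (2023) satisfies all three assumptions.

### 3.2 Training Procedure

Our lower bounds hold for every training procedure. For comparison, we consider multi-pass SGD on the logistic loss without a bias term. For almost every separable dataset and a small enough step size, it converges in direction to
$$\hat w=\arg\max_{\|w\|\le1}\min_i\tilde y_iw^\top x_i$$
(Nacson et al., 2019). We write $\mathcal L(w)$ for the error of $x\mapsto w^\top x$.

### 3.3 Main Theorem

Let $G\sim\mathcal N(0,1)$ be independent of $s$, with distribution function $\Phi$. Set
$$J(\kappa,b)=\mathbb E(\kappa+G-sb)_+^2 .$$
For $0\le t<\rho$, define
$$b_t=\sup\big\{b:\ \mathbb E\min\{(G-sb)_+^2,\tau\}\le r+\tau t\ \text{ for all }\tau>0\big\}.\tag{2}$$
Thus $b_0$ is the positive root of $J(0,b)=r$. Let $\kappa_*>0$ solve $\min_bJ(\kappa_*,b)=r$, and let $b_{\rm mm}$ be the minimizer. Appendix A.6 shows that these numbers are well defined and satisfy
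$$0<b_{\rm mm}<b_0<\sqrt{r/\rho-1},\qquad b_t\le\sqrt{\frac r{\rho-t}}+\frac\rho{\rho-t}.\tag{3}$$

**Theorem 3.1.**

1. *Assume [A1, A2], and let $t\in[0,\rho)$ and $\delta>0$. There are $\gamma_0>0$ and $n_0$, depending only on $(r,\rho,K,t,\delta)$, such that for $n\ge n_0$, with probability at least $1-e^{-\gamma_0n}$, every affine $f$ with $\widehat{\mathcal L}(f)\le t$ satisfies*
$$\mathcal L(f)\ge\Phi(-b_t)-\delta .$$

2. *Assume [A2, A3]. With or without a bias term,*
$$\inf\{\mathcal L(f):\widehat{\mathcal L}(f)=0\}\to\Phi(-b_0)\quad\text{in probability.}$$

3. *Assume [A2, A3] and $\Sigma=\sigma^2I$. The data are separable with probability tending to one, and*
$$\mathcal L(\hat w)\to\Phi(-b_{\rm mm})\quad\text{in probability.}$$

4. *Suppose that $y$ is uniform and each of the two classes has a log-concave density. For all $n,p,\rho$, with probability at least $1-4e^{-\rho n/16}$, every affine $f$ with $\widehat{\mathcal L}(f)=0$ satisfies*
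$$\mathcal L(f)\ge\frac{\exp\big(-3-12p/(\rho n)\big)}{2+12p/(\rho n)} .$$

Statements 1 and 2 replace (1) by the optimal bound, and Statement 3 gives the exact error of the classifier in (1). Statement 4 extends the form of (1) to log-concave classes, with explicit constants. Statement 1 also gives a converse to early stopping: a classifier with vanishing test error must have training error at least $\rho-o(1)$.

**Remark 1 (How large the model must be).** As $r\to\infty$ with $\rho$ fixed,
$$\Phi(-b_0)\sim\sqrt{\frac{e\rho}{2\pi r}}\;e^{-r/(2\rho)},\qquad b_{\rm mm}^2\sim\frac{(1-2\rho)^2\,r}{4\rho(1-\rho)} .\tag{4}$$
The best interpolator therefore reaches a small error $\alpha$ at $r\sim2\rho\log(1/\alpha)$. SGD needs $4(1-\rho)/(1-2\rho)^2>4$ times as many parameters.

**Remark 2 (A shape assumption is needed).** Let $x=y(1,\theta,\dots,\theta^{p-1})$ with $\theta$ uniform on $[0,1]$, and suppose that fewer than $p/2$ labels are flipped. For small $\xi>0$, the coefficients of $\prod_{i:s_i=-1}(\theta-\theta_i)^2-\xi$ define an interpolator. Its test error tends to zero with $\xi$. Bounded features alone thus give no floor.

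## 4 Challenges in Proving Theorem 3.1

This section states the intermediate results and explains where Gaussian arguments stop applying. The proofs are in the Appendix.

A vector is *isotropic* if it has mean zero and identity covariance. In cluster $k$, write $y_kx=\mu_k+A_kz$, where $A_k$ is invertible and $z$ has an isotropic log-concave law $\nu_k$. For $w\ne0$,
$$yf(x)=\|A_c^\top w\|\,(\theta_c+v_c^\top z),\qquad v_k=\frac{A_k^\top w}{\|A_k^\top w\|},\quad\theta_k=\frac{w^\top\mu_k+y_kw_0}{\|A_k^\top w\|}.\tag{5}$$
Let $d_{\rm BL}$ be the largest difference in expectation over test functions that are bounded by 1 and are 1-Lipschitz in the continuous variables, for each value of the discrete ones.

The projection $v_k^\top z$ need not resemble a Gaussian. We show that it has an approximately Gaussian component, and that only this component can be used to fit the sample.

**Theorem 4.1 (Toward Statements 1 and 3).** *Assume [A1, A2] and let $\delta>0$. There are $\gamma_0>0$ and $n_0$, depending only on $(r,K,\delta)$, such that for $n\ge n_0$ the following holds with probability at least $1-e^{-\gamma_0n}$.*

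*For every $w\ne0$ there exist $\beta_k\in[0,1]$, centered log-concave variables $U_k$ of variance $1-\beta_k^2$, and $\Delta\in\mathbb R^n$ with $\|\Delta\|^2\le p$, such that*

- *the law of $(v_c^\top z,\,c,\,s)$, and*
- *the empirical law of $(v_{c_i}^\top z_i-\beta_{c_i}\Delta_i,\,c_i,\,s_i)$*

*are both within $d_{\rm BL}$-distance $\delta$ of the law of $(U_c+\beta_cG,c,s)$. Here $(U_k)_k$, $G$, $c$ and $s$ are independent.*

A direction with small $\beta_k$ may have thin tails, but it moves the training scores proportionally less. Statement 1 follows because the thinner tails never compensate for this loss.

To prove Theorem 4.1, we show that the higher cumulants of a log-concave law are captured by one of $e^{\mathrm{polylog}(p)}$ subspaces of bounded dimension, chosen according to the direction. Outside that subspace the data can be replaced by Gaussians. A count of sign patterns then shows that clusters with different covariances share the single budget $\|\Delta\|^2\le p$.

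**Theorem 4.2 (Toward Statements 2 and 3).** *Assume [A2, A3] with $\Sigma=I$. Let $\kappa,b>0$ satisfy $J(\kappa,b)<r$, and let $\delta>0$. With probability tending to one, some $w$ satisfies*
$$\|w\|\le1+\delta,\qquad\min_i\tilde y_iw^\top x_i\ge\kappa-\delta,\qquad\mathcal L(w)\le\Phi(-b)+\delta .$$

Gaussian replacement controls only an average loss, so it can leave some points misclassified. We repair these points with a restricted isometry estimate.

For Statement 4, Euclidean distance from the cluster center no longer controls the mass of a halfspace. We use instead the Cramér transform $\Lambda^*(a)=-\log\inf_\theta\mathbb Ee^{\theta^\top(X-a)}$.

**Theorem 4.3 (Toward Statement 4).** *Let $X$ have a log-concave density on $\mathbb R^p$, and let $\bar X$ be the mean of $2j$ independent copies. Then $\mathbb E\,e^{j\Lambda^*(\bar X)}\le2^p$.*

## 5 Conclusions and Discussions

We determined the smallest test error compatible with linear interpolation of noisy labels in log-concave mixtures. It depends only on $p/n$ and the flip rate.

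Several questions remain. First, the construction in Statement 2 uses knowledge of the distribution, and we do not show that a learner can find it from the sample alone. Second, we prove that $\Phi(-b_t)$ is optimal only at $t=0$. Third, the proofs of Statements 1–3 use compactness and give no explicit convergence rate. Finally, we do not know the corresponding floor for neural networks.

# Appendix

## A Detailed Proofs

Facts (F1)–(F8) and Claims B.1–B.6 are in Appendix B. We first fix some notation.

Let $z\sim\nu$ be isotropic and log-concave, with cumulant tensors $T_d=\nabla_a^d\log\mathbb Ee^{a^\top z}|_{a=0}$. Given $d_0\ge3$, $\eta>0$ and a subspace $E$, define
$$N_\nu(u)=\max_{3\le d\le d_0}\ \sup_{\|v_2\|,\dots,\|v_d\|\le1}|T_d(u,v_2,\dots,v_d)|,$$
$$\mathcal C(\nu,E)=\{v:\|v\|\le1,\ N_\nu(P_{E^\perp}v)\le\eta\},\qquad z^E=P_Ez+P_{E^\perp}g .$$
Here $P_E$ is the orthogonal projection onto $E$, and $g$ is an independent standard Gaussian vector. The vector $z^E$ is again isotropic and log-concave. Increasing $d_0$ or decreasing $\eta$ shrinks $\mathcal C(\nu,E)$, so Claims B.3 and B.4 can be applied with a common choice of $(d_0,\eta)$.

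### A.1 Proof of Theorem 4.1

It suffices to prove the theorem for $\delta<1$, with $C\delta$ in place of $\delta$, where $C=C(r,K)$. Choose $(d_0,\eta)$ so that Claim B.3 holds with $j=1$ and Claim B.4 holds with $L=2$ and $C_0=2Kr\log(3/\delta)$, both with accuracy $\delta$. Claim B.2 gives a family $\mathcal E_k$ for each $\nu_k$, consisting of subspaces of dimension at most $q$.

Fix $E=(E_1,\dots,E_K)\in\prod_k\mathcal E_k$. Let $\mathcal V_E$ be the compact set of tuples $v=(v_k)_k$ arising in (5) with $v_k\in\mathcal C(\nu_k,E_k)$ for all $k$. Every $w\ne0$ gives a tuple in some $\mathcal V_E$, and we discard the empty sets.

For $v\in\mathcal V_E$, put $a_k=P_{E_k}v_k$ and $\beta_k=\|v_k-a_k\|$, and let $U_k$ have the law of $a_k^\top z$ under $\nu_k$. Let $Q_v$ be the law of $(U_c+\beta_cG,c,s)$. This is also the law of $(v_c^\top z^{E_c},c,s)$, so Claim B.3 proves the first assertion.

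For the second assertion, define for $m\in\mathbb R^n$
$$H_v(m)=n\min_{\|\Delta\|\le\sqrt p}d_{\rm BL}\Big(\frac1n\sum_i\delta_{(m_i-\beta_{c_i}\Delta_i,\,c_i,\,s_i)},\ Q_v\Big).$$
Set $X_E=n^{-1}\sup_{v\in\mathcal V_E}H_v\big((v_{c_i}^\top z_i)_i\big)$. Define $X_E'$ in the same way with $z_i^{E_{c_i}}$ in place of $z_i$. Both lie in $[0,2]$.

**Step 1: $\mathbb EX_E'\le2\delta+o(1)$.** Condition on $\omega_i=(P_{E_{c_i}}z_i,c_i,s_i)$, identifying each $E_k$ isometrically with a subspace of $\mathbb R^q$. Let $\mathcal A$ be the set of $h\in\mathbb R^n$ for which the empirical law of $(h_i,\omega_i)$ is within $\delta$ of $\mathcal N(0,1)\otimes\mathrm{law}(\omega_1)$.

For an independent $h\sim\mathcal N(0,I_n)$, the unconditional probability that $h\notin\mathcal A$ tends to zero. This law of large numbers is uniform over our distributions, since the dimension and second moment of the continuous variables are at most $q+1$. Indeed, one can truncate to a fixed ball and partition it into finitely many small cells.

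Apply Claim B.5 with $B_k=P_{E_k^\perp}A_k^\top$, which is nonzero once $p>q$. Every $v\in\mathcal V_E$ satisfies $v_k-a_k=\beta_ku_k$ for some $u\in\mathcal U$. If some $\beta_k$ vanishes, this follows by approximating $w$ by vectors outside the kernels of the $B_k$. Hence, with probability $1-o(1)$, every $v$ admits a decomposition
$$(u_{c_i}^\top g_i)_i=h+\Delta+\Delta',\qquad h\in\mathcal A,\quad\|\Delta\|\le\sqrt p,\quad\|\Delta'\|\le\delta\sqrt n .$$
Consequently,
$$v_{c_i}^\top z_i^{E_{c_i}}-\beta_{c_i}\Delta_i=a_{c_i}^\top z_i+\beta_{c_i}h_i+\beta_{c_i}\Delta_i' .$$
The last term changes the empirical law by at most $\|\Delta'\|_1/n\le\delta$. The maps $(h,\zeta)\mapsto a_k^\top\zeta+\beta_kh$ are 1-Lipschitz, so the other terms give an empirical law within $\delta$ of $Q_v$. Thus $X_E'\le2\delta$ on this event.

**Step 2: $\mathbb EX_E\le\mathbb EX_E'+C\delta$.** Take a $\delta$-net $V\subset\mathcal V_E$ for the norm $\max_k\|v_k\|$, with $|V|\le(3/\delta)^{Kp}$. Moving $v$ to a nearest net point has three effects:

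- $Q_v$ moves by at most $\delta$;
- the terms $\beta_{c_i}\Delta_i$ move by at most $\delta\sqrt{p/n}$ on average;
- the scores move by at most $\delta W$ on average, where $W=\frac1n\sum_k\sup_{\|u\|\le1}\sum_{i:c_i=k}|u^\top z_i|$.

Let $n_k$ be the number of samples in cluster $k$. Conditionally on the clusters, symmetrization and contraction give
$$\mathbb EW\le\frac1n\sum_k\big(n_k+2\sqrt{n_kp}\big)\le C.$$
The same bound holds for the modified data. Restricting to $V$ therefore changes each expectation by at most $C\delta$.

In each coordinate, $H_v$ is 1-Lipschitz and has oscillation at most 2. Claim B.4, applied conditionally on $(c_i,s_i)_i$, completes this step.

**Step 3: union bound.** Changing one sample changes $X_E$ by at most $2/n$. McDiarmid's inequality gives $\mathbb P(X_E>\mathbb EX_E+\delta)\le e^{-\delta^2n/2}$. There are only $e^{O((\log p)^{d_0+1})}$ tuples $E$. For large $n$, all of them satisfy $X_E\le C\delta$ with probability at least $1-e^{-\delta^2n/4}$. ∎

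### A.2 Proof of Theorem 4.2

Choose a small $\gamma>0$, and then a sufficiently small $\alpha\in(0,\gamma)$. We prove the conclusion with probability at least $1-C\alpha-o(1)$, where $C=C(r)$. This suffices because $\alpha$ can be arbitrarily small.

Let $\zeta_i$ be the projection of $\epsilon_i$ onto $\mu^\perp\cong\mathbb R^{p-1}$. Its law $\nu$ is isotropic and log-concave. For $v\in\mu^\perp$, put
$$\ell(v)=\frac1n\sum_i(\kappa-s_ib-\tilde y_iv^\top\zeta_i)_+^2 .$$
Let $\ell'$ be the same function with standard Gaussian vectors $g_i$ in place of $\zeta_i$.

Choose $(d_0,\eta)$ so that Claim B.3 holds with $j=1$ and accuracy $\alpha$, and Claim B.4 holds with $L=(1+\kappa+b)^2$, $C_0=2r\log(3/\alpha)$ and accuracy $\alpha^2$. Write $\mathcal C=\mathcal C(\nu,\{0\})$.

**Step 1: an approximate solution.** The matrix $\Gamma$ with rows $-\tilde y_ig_i$ is standard Gaussian and independent of the labels. We have
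$$\min_{\|v\|\le1}\sqrt{n\ell'(v)}=\min_{\|v\|\le1}\ \max_{\lambda\ge0,\,\|\lambda\|\le1}\ \lambda^\top\Gamma v+\sum_i\lambda_i(\kappa-s_ib).$$
In the auxiliary problem of (F6), take $v=-g/\|g\|$. The auxiliary value is then at most
$$\big(\|((\kappa+h_i-s_ib)_+)_i\|-\|g\|\big)_+ .$$
This is zero with probability $1-o(1)$, because $J(\kappa,b)<r$. Letting $a\downarrow0$ in (F6) shows that $\min_{\|v\|\le1}\ell'(v)=0$ with probability $1-o(1)$.

The minimizer $v'$ of least norm has a rotation-invariant law. By Claim B.1,
$$\mathbb EN_\nu(v')\le\mathbb EN_\nu(g)/\mathbb E\|g\|\to0,$$
so $v'\in\mathcal C$ with probability $1-o(1)$.

Let $V\subset\mathcal C$ be an $\alpha$-net containing $0$, with $|V|\le(3/\alpha)^p$. On the events above, $\min_V\ell'\le\alpha^2\|\Gamma\|^2/n$. In all cases, $\min_V\ell'\le(\kappa+b)^2$. Hence $\mathbb E\min_V\ell'\le C\alpha^2+o(1)$.

Claim B.4, applied conditionally on the labels with $H_v=-n\ell(v)$, gives the same bound for $\ell$. By Markov's inequality, with probability at least $1-C\alpha-o(1)$ there is $v\in\mathcal C$ with $\ell(v)\le\alpha$.

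**Step 2: fitting every point.** Put $w'=v+b\mu/\|\mu\|^2$. Its margins are
$$m_i=s_ib+\tilde y_iv^\top\zeta_i+b\,\tilde y_i\mu^\top\epsilon_i/\|\mu\|^2 .$$
The last term has second moment $b^2/\|\mu\|^2\to0$. Outside a further event of probability $o(1)$, we therefore have $\|((\kappa-m_i)_+)_i\|\le2\sqrt{\alpha n}$.

We seek $u\in\mu^\perp$ with $\|u\|\le\gamma$ and $m_i+\tilde y_iu^\top\zeta_i\ge\kappa-\gamma$ for all $i$. By the minimax theorem and homogeneity, it suffices that every $\lambda\ge0$ with $\|\lambda\|=1$ satisfies
$$\sum_i\lambda_i(m_i-\kappa+\gamma)+\gamma\Big\|\sum_i\lambda_i\tilde y_i\zeta_i\Big\|\ge0 .$$
The first sum is at least $\gamma\|\lambda\|_1-2\sqrt{\alpha n}$. Let $\gamma_1$ be the constant of Claim B.6.

- If $\|\lambda\|_1\ge\gamma_1\sqrt n$, the first sum is nonnegative for small $\alpha$.
- Otherwise, Claim B.6 bounds the second term below by $\gamma\sqrt{p-1}/2$. This exceeds $2\sqrt{\alpha n}$ for small $\alpha$.

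**Step 3: the test error.** Let $w=w'+u$. Then $w^\top\mu=b$, all margins are at least $\kappa-\gamma$, and $\|w-v\|\le2\gamma$ for large $n$.

By Claim B.3, for a fresh sample the law of $yw^\top\epsilon$ is within $\alpha+2\gamma\le3\gamma$ of $\mathcal N(0,\|v\|^2)$. Approximating an indicator by a ramp of width $\sqrt\gamma<\min\{b,1\}$ gives
$$\mathcal L(w)=\mathbb P(yw^\top\epsilon\le-b)\le\Phi(-b+\sqrt\gamma)+3\sqrt\gamma .$$
All three conclusions follow when $\gamma$ is small. ∎

### A.3 Proofs of Statements 1 and 2

**Passing to a limit.** Consider a sequence of instances with $n\to\infty$, samples satisfying the conclusion of Theorem 4.1 with $\delta_n\to0$, and classifiers with $w\ne0$. The empirical laws of
$$(v_{c_i}^\top z_i-\beta_{c_i}\Delta_i,\ \Delta_i,\ c_i,\ s_i)$$
are tight. Pass to a subsequence along which they converge to the law of some $(S,D,c,s)$. We may also assume that the $\beta_k$ converge, that the laws of the $U_k$ converge, and that the $\theta_k$ converge in $[-\infty,\infty]$. We keep the same symbols for the limits. Theorem 4.1, (F1) and Fatou's lemma give the following.

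- **(a)** The sign $s$ is independent of $(S,c)$, $\mathbb P(s=-1)=\rho$, and $\mathbb ED^2\le r$.
- **(b)** Given $c=k$, the variable $S$ has no atoms and has the law of $U_k+\beta_kG$. Here $U_k$ is independent of $G$, centered, and of variance $1-\beta_k^2$.
- **(c)** The test errors converge to $\mathbb P(\theta_c+S\le0)$.
- **(d)** The empirical laws of $(\theta_{c_i}+v_{c_i}^\top z_i,s_i)$ converge to the law of $(\theta_c+S+\beta_cD,s)$ on $[-\infty,\infty]\times\{\pm1\}$.

**Statement 1.** We may assume $w\ne0$. Indeed, a nonzero constant classifier is a limit of such classifiers in both errors, and $f\equiv0$ has training error 1.

We show that the conclusion of Theorem 4.1, with small enough accuracy and large enough $n$, implies the assertion. Otherwise there is a sequence as above with $\widehat{\mathcal L}\le t$ and $\mathcal L\le\Phi(-b_t)-\delta$. Put $X=\theta_c+S$. By (c), (d) and the portmanteau theorem,
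$$\mathbb P(X\le0)\le\Phi(-b_t)-\delta,\qquad\mathbb P\big(s(X+\beta_cD)<0\big)\le t .\tag{6}$$

Call cluster $k$ degenerate if $\beta_k=0$ or $|\theta_k|=\infty$. On such a cluster, $X+\beta_cD$ and $X$ almost surely have the same nonzero sign. For $R>0$ and an independent standard Gaussian $G'$, define
$$(X_R,D_R)=\begin{cases}(R\operatorname{sign}X+G',\ 0)&\text{if $c$ is degenerate},\\(X/\beta_c,\ D)&\text{otherwise.}\end{cases}$$
As $R\to\infty$, the probabilities $\mathbb P(X_R\le0)$ and $t_R=\mathbb P(s(X_R+D_R)<0)$ converge to the two probabilities in (6). Moreover, $X_R$ is independent of $s$. By (b), it has the law of $U+G$ for some real variable $U$ independent of $G$.

Let $F(a)=\mathbb E\Phi(a-U)$ be its distribution function, and put $\Psi=\Phi^{-1}\circ F$. The function $I=\Phi'\circ\Phi^{-1}$ is concave, since $I''=-1/I$. By Jensen's inequality,
$$0<F'(a)=\mathbb EI(\Phi(a-U))\le I(F(a)).$$
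So $\Psi$ is increasing and 1-Lipschitz. This is a classical property of Gaussian smoothing (Bakry and Ledoux, 1996).

Set $b=-\Psi(0)$, so that $\mathbb P(X_R\le0)=\Phi(-b)$. If $s(X_R+D_R)\ge0$, then $s(\Psi(X_R+D_R)+b)\ge0$, and hence
$$(-s\Psi(X_R)-sb)_+\le|D| .$$
The variable $-s\Psi(X_R)$ is standard Gaussian and independent of $s$. It follows that
$$\mathbb E\min\{(G-sb)_+^2,\tau\}\le r+\tau t_R\qquad\text{for all }\tau>0 .$$

Let $R\to\infty$. By (6), $b$ tends to a limit in $(b_t,\infty]$, and $\lim t_R\le t$. A finite limit contradicts (2). An infinite limit gives $\rho\tau\le r+\tau t$ for all $\tau$, which contradicts $t<\rho$. ∎

**Statement 2.** The lower bound is Statement 1 with $t=0$. For the upper bound, the infimum is invariant under invertible linear maps of the features, so we may take $\Sigma=I$. For $b\in(0,b_0)$, convexity gives $J(0,b)<r$. Hence $J(\kappa,b)<r$ for some $\kappa>0$. Apply Theorem 4.2 with arbitrarily small $\delta<\kappa$, and let $b\uparrow b_0$. ∎

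### A.4 Proof of Statement 3

Rescale so that $\sigma=1$. Apply Theorem 4.2 with $b=b_{\rm mm}$ and $\kappa\uparrow\kappa_*$. If $\delta_n\to0$ slowly enough, then with probability tending to one the margin of $\hat w$ is at least $\kappa_*-\delta_n$, and the conclusion of Theorem 4.1 holds with accuracy $\delta_n$. It suffices to show that, for any samples in these events, every subsequential limit of $\mathcal L(\hat w)$ equals $\Phi(-b_{\rm mm})$.

In (5), take $A_k=I$ and $z=y\epsilon$. Then $v_k=\hat w$, and both clusters have the same offset $\theta=\hat w^\top\mu$. Pass to a limit as in A.3. By (d),
$$s(\theta+S+\beta_cD)\ge\kappa_*\quad\text{almost surely.}$$
Since $s$ takes both values, $\theta$ is finite. Also $(\kappa_*-s\theta-sS)_+\le\beta_c|D|$. Jensen's inequality in the centered variable $U_k$ gives
$$\mathbb E(\kappa_*-s\theta+\beta_kG)_+^2\le\beta_k^2\,\mathbb E[D^2\mid c=k].$$
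The left side is positive, so $\beta_k>0$. Dividing by $\beta_k^2$ and averaging over $k$ yields
$$\frac12\sum_{k=1}^2J(\kappa_*/\beta_k,\ \theta/\beta_k)\le r .$$
Each value of $J$ here is at least $r$, with equality only if $\beta_k=1$ and $\theta=b_{\rm mm}$. Thus $S$ is standard Gaussian, and (c) gives the result. ∎

### A.5 Proofs of Theorem 4.3 and Statement 4

**Theorem 4.3.** Let $\varphi$ be the log-concave density of a sum of $j$ copies of $X$. The vector $j\bar X$ is the midpoint of two independent such sums, so its density is
$$\psi(a)=2^p\int\varphi(a+u)\varphi(a-u)\,du .$$
For every $\theta$, symmetrizing in $u$ and applying the AM–GM inequality gives
$$\int\varphi(a+u)e^{\theta^\top u}du\ge\int\sqrt{\varphi(a+u)\varphi(a-u)}\,du .$$
The infimum of the left side over $\theta$ is $e^{-j\Lambda^*(a/j)}$. By log-concavity, $\sqrt{\varphi(a+u)\varphi(a-u)}\le\varphi(a)$. Hence
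$$\psi(a)\le2^p\varphi(a)\,e^{-j\Lambda^*(a/j)}.$$
Multiply by $e^{j\Lambda^*(a/j)}$ and integrate over $\{\psi>0\}$. ∎

**Statement 4.** The probability bound is vacuous if $\rho n<8$. Otherwise let $j=\lfloor\rho n/8\rfloor\ge\rho n/16$, and fix a class $y$. By Chernoff's bound, this class has at least $2j$ flipped points, except with probability $e^{-\rho n/16}$.

Let $\bar x$ be the mean of the first $2j$ of them. Given the labels, these points are independent samples from the class. Theorem 4.3 and Markov's inequality show that, except with probability $e^{-j}$,
$$\Lambda^*(\bar x)\le1+\frac{p\log2}{j}\le\Lambda_0:=1+\frac{12p}{\rho n}.$$

Let $f$ interpolate. We may assume $w\ne0$, since constant classifiers have error at least $1/2$. Put $W=-yf(x)$, with $x$ drawn from the class, and let $\bar F(a)=\mathbb P(W\ge a)$. The class error is $\bar F(0)$. The point $\bar x$ lies in the convex support of the class and satisfies $-yf(\bar x)>0$. Therefore $\bar F$ is positive near $0$.

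We now compare the halfspace mass with the Cramér transform, as in Brazitikos and Chasapis (2024). Since $\bar F$ is log-concave and nonincreasing, there is $h\ge0$ with $\bar F(a)\le\bar F(0)e^{-ha}$ for all $a$. The variable $\bar F(W)$ is uniform on $[0,1]$. So for $\alpha\in(0,1)$,
$$e^{-\Lambda_0}\le\mathbb Ee^{\alpha h(W+yf(\bar x))}\le\mathbb Ee^{\alpha hW}\le\bar F(0)^\alpha\,\mathbb E\bar F(W)^{-\alpha}=\frac{\bar F(0)^\alpha}{1-\alpha}.$$
Take $\alpha=\Lambda_0/(1+\Lambda_0)$ and use $(1+\Lambda_0)^{1/\Lambda_0}\le e$. This gives $\bar F(0)\ge e^{-\Lambda_0-2}/(1+\Lambda_0)$. A union bound over the two classes finishes the proof. ∎

### A.6 Properties of the Constants

The function $J$ is jointly convex and strictly increasing in $\kappa$. It is strictly convex and coercive in $b$. Hence $\min_bJ(\kappa,b)$ is continuous and strictly increasing. It is at most $1/2$ at $\kappa=0$, and at least $\rho\kappa^2$ for $\kappa\ge0$. So $\kappa_*$ and $b_{\rm mm}$ exist and are unique.

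Since $\partial_bJ(\kappa_*,0)<0$, we have $b_{\rm mm}>0$. Since $J(0,b_{\rm mm})<r$, we have $b_{\rm mm}<b_0$. The identity
$$J(0,b)=\rho(1+b^2)+(1-2\rho)\,\mathbb E(G-b)_+^2$$
gives $b_0^2<r/\rho-1$, and also $b_0^2=r/\rho-1-o(1)$ as $r\to\infty$. The first part of (4) then follows from $\Phi(-b)\sim\Phi'(b)/b$.

For $b>0$, we have $\min\{(G+b)_+^2,b^2\}\ge b^2-2b(-G)_+$. Taking $\tau=b^2$ in (2) gives $(\rho-t)b^2-\rho b\le r$. This proves the last bound in (3).

Finally, as $\kappa\to\infty$, the convex functions $a\mapsto J(\kappa,\kappa a)/\kappa^2$ converge to $\rho(1+a)_+^2+(1-\rho)(1-a)_+^2$. This limit has the unique minimizer $1-2\rho$, with value $4\rho(1-\rho)$. The second part of (4) follows.

## B Technical Lemmas

We use the following known results.

- **(F1)** Linear images and independent sums of log-concave vectors are log-concave. A centered log-concave real variable of variance 1 has density at most 1 and satisfies $\mathbb P(|X|>a)\le e^{1-a}$ (Lovász and Vempala, 2007).
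- **(F2)** An isotropic log-concave $z\in\mathbb R^p$, $p\ge2$, satisfies $\operatorname{Var}f(z)\le\vartheta\,\mathbb E\|\nabla f(z)\|^2$ with $\vartheta=C\log p$ (Klartag, 2023).
- **(F3)** For $n_1\times n_2$ matrices $B_k$ and independent standard Gaussians $g_k$, we have $\mathbb E\|\sum g_kB_k\|\le\sigma\sqrt{2\log(n_1+n_2)}$, where $\sigma^2=\max\{\|\sum B_kB_k^\top\|,\|\sum B_k^\top B_k\|\}$ (Tropp, 2015, Theorem 4.1.1).
- **(F4)** An $\eta$-separated set $\mathcal S$ satisfies $\log|\mathcal S|\le C\eta^{-2}(\mathbb E\sup_{a\in\mathcal S}g^\top a)^2$ (Sudakov's inequality).
- **(F5)** Let $Y,Y'$ be continuous centered Gaussian processes on a compact set $\mathcal I\times\mathcal J$. Suppose each covariance of $Y$ is at least that of $Y'$, with equality when the two $\mathcal I$-indices agree. For continuous $\psi$, the variable $\min_{\mathcal I}\max_{\mathcal J}(Y+\psi)$ stochastically dominates $\min_{\mathcal I}\max_{\mathcal J}(Y'+\psi)$ (Gordon, 1985).
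- **(F6)** Let $\Gamma,g,h$ be independent and standard Gaussian. For compact convex domains and a continuous convex-concave $\psi$ (Thrampoulidis et al., 2015),
$$\mathbb P\big(\min_v\max_\lambda\lambda^\top\Gamma v+\psi>a\big)\le2\,\mathbb P\big(\min_v\max_\lambda\|v\|h^\top\lambda+\|\lambda\|g^\top v+\psi\ge a\big).$$
- **(F7)** A family of $\ell\ge K$ polynomials of degree at most $d$ on $\mathbb R^K$ has at most $(Cd\ell/K)^K$ sign patterns in $\{-,0,+\}^\ell$ (Warren, 1968; Pollack and Roy, 1993).
- **(F8)** Let $\zeta_1,\dots,\zeta_n\in\mathbb R^{p'}$ be independent, isotropic and log-concave, with $p'/n\to r$. There is $\gamma_2=\gamma_2(r)>0$ such that, with probability tending to one, every $\lambda$ with at most $\gamma_2n$ nonzero entries satisfies $\frac12p'\|\lambda\|^2\le\|\sum\lambda_i\zeta_i\|^2\le\frac32p'\|\lambda\|^2$ (Adamczak et al., 2011, Theorem 3.3 and (3.6) in the arXiv version).

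The first claim says that a random direction has negligible higher cumulants. Its proof uses Appell polynomials, which also appear in recent work on the Poincaré constant (Balasubramanian and Kasiviswanathan, 2026).

**Claim B.1.** *With $C=C(d_0)$, we have $N_\nu(u)\le C\|u\|$ and $\mathbb EN_\nu(g)\le C(\log p)^{(d_0+1)/2}$.*

*Proof.* The first bound follows from (F1) and Hölder's inequality, since cumulants are polynomials in joint moments.

For $i,j\ge1$, let $T_{i,j}$ denote $T_{i+j}$ viewed as a $p^i\times p^j$ matrix. We show that
$$\|T_{i,j}\|\le C_{i+j}\,\vartheta^{(i+j)/2}.\tag{7}$$
Put $\Lambda(a)=\log\mathbb Ee^{a^\top z}$ and $\mathcal P_i(x)=\nabla_a^ie^{a^\top x-\Lambda(a)}|_{a=0}$. Then $\mathcal P_0=1$, and $\mathbb E\mathcal P_i(z)=0$ for $i\ge1$. For a symmetric tensor $A$,
$$\partial_k\langle A,\mathcal P_i\rangle=i\,\langle A(e_k,\cdot),\mathcal P_{i-1}\rangle .$$
Induction with (F2) gives $\mathbb E\langle A,\mathcal P_i(z)\rangle^2\le(i!)^2\vartheta^i\|A\|_F^2$. This extends to all $A$ by symmetrization. By Cauchy–Schwarz, the matrix
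$$\mathbb E[\mathcal P_i(z)\otimes\mathcal P_j(z)]=\nabla_a^i\nabla_b^j\,e^{\Lambda(a+b)-\Lambda(a)-\Lambda(b)}\big|_{a=b=0}$$
has operator norm at most $i!\,j!\,\vartheta^{(i+j)/2}$.

Expand the right side over set partitions of the $i+j$ indices. A block containing only $a$-indices or only $b$-indices contributes zero. Every other block contributes a cumulant tensor. The one-block partition gives $T_{i,j}$. Up to permutations of rows and columns, each remaining term is a Kronecker product of matrices $T_{i',j'}$ whose orders are smaller and sum to $i+j$. Induction on $i+j$ proves (7).

Now view $T_d(g,\cdot)=\sum_kg_kB_k$ as a $p\times p^{d-2}$ matrix. Then
$$\Big\|\sum B_kB_k^\top\Big\|=\|T_{1,d-1}\|^2,\qquad\Big\|\sum B_k^\top B_k\Big\|=\|T_{2,d-2}\|^2 .$$
By (F3) and (7), its expected operator norm is at most $C_d(\log p)^{(d+1)/2}$. This norm dominates the supremum in the definition of $N_\nu(g)$. Sum over $3\le d\le d_0$. ∎

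The next claim combines the greedy argument of Frieze and Kannan (1999) with the idea of covering a set of gradients (Chatterjee and Dembo, 2016).

**Claim B.2.** *There are $q$ and $C$, depending only on $(d_0,\eta)$, and a family $\mathcal E$ of subspaces of dimension at most $q$, such that $\log|\mathcal E|\le C(\log p)^{d_0+1}$ and the sets $\mathcal C(\nu,E)$, $E\in\mathcal E$, cover the unit ball.*

*Proof.* We have $N_\nu(u)=\sup_{a\in\mathcal S}u^\top a$, where $\mathcal S$ consists of the vectors $T_d(\cdot,v_2,\dots,v_d)$ in the definition of $N_\nu$. By Claim B.1, these vectors have norm at most some $C_1=C_1(d_0)$. By Claim B.1 and (F4), there is an $\eta/2$-net $\mathcal S_0\subset\mathcal S$ with $\log|\mathcal S_0|\le C(\log p)^{d_0+1}$. Let $\mathcal E$ consist of the spans of at most $q=\lceil4C_1^2/\eta^2\rceil$ elements of $\mathcal S_0$.

Given $v$ in the unit ball, start with $E=\{0\}$. If $N_\nu(P_{E^\perp}v)>\eta$, some $a\in\mathcal S_0$ satisfies $a^\top P_{E^\perp}v>\eta/2$. Adding $a$ to $E$ decreases $\|P_{E^\perp}v\|^2$ by more than $\eta^2/(4C_1^2)$. The procedure therefore stops within $q$ steps. ∎

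**Claim B.3.** *For all $j\ge1$ and $\delta>0$ there is $(d_0,\eta)$ with the following property. In every dimension, for all $\nu$, $E$ and $v_1,\dots,v_j\in\mathcal C(\nu,E)$, the laws of $(v_l^\top z)_{l\le j}$ and $(v_l^\top z^E)_{l\le j}$ are within $d_{\rm BL}$-distance $\delta$.*

*Proof.* The two vectors have the same mean and covariance. For $3\le d\le d_0$, their joint cumulants are $T_d(v_{l_1},\dots,v_{l_d})$ and $T_d(P_Ev_{l_1},\dots,P_Ev_{l_d})$. Replacing one argument at a time shows that these differ by at most $d\eta$.

If the claim failed, there would be counterexamples with $d_0\to\infty$ and $\eta\to0$. By (F1), along a subsequence both laws converge, together with all moments, to laws with exponential tails. The two limits have the same cumulants, so they coincide. This is a contradiction. ∎

The following replacement argument adapts the polynomial approximation of Montanari and Saeed (2022).

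**Claim B.4.** *For all $L,C_0,\delta>0$ there is $(d_0,\eta)$ with the following property. Let $z_i\sim\nu_i$, $i\le n$, be independent, isotropic and log-concave, and let $E_i$ be subspaces. Let $V$ be a set with $1\le|V|\le e^{C_0n}$. To each $v\in V$, attach vectors $v^{(i)}\in\mathcal C(\nu_i,E_i)$ and a function $H_v:\mathbb R^n\to\mathbb R$. Suppose that every function $h$ obtained from $H_v$ by fixing all coordinates but one satisfies*
$$h(a)-h(0)\le L,\qquad|h(a)-h(a')|\le L(1+|a|+|a'|)\,|a-a'| .$$
*Then*
$$\Big|\mathbb E\max_vH_v\big((v^{(i)\top}z_i)_i\big)-\mathbb E\max_vH_v\big((v^{(i)\top}z_i^{E_i})_i\big)\Big|\le\delta n .$$

*Proof.* Let $\lambda=4C_0/\delta$. Replacing each maximum by $\lambda^{-1}\log\sum_ve^{\lambda H_v}$ changes it by at most $\delta n/4$. We now replace the rows one at a time, and show that each replacement changes the expectation by at most $\delta/2$.

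Condition on all rows but the $i$-th, and let $h_v$ be the resulting function of coordinate $i$. Write $\langle\cdot\rangle$ for the average over $V$ with weights proportional to $e^{\lambda h_v(0)}$. Let $\zeta$ be either $z_i$ or $z_i^{E_i}$. Up to a term that does not depend on $\zeta$, the smoothed maximum equals $\lambda^{-1}\log Y$, where
$$Y=\big\langle\phi_v(v^{(i)\top}\zeta)\big\rangle,\qquad\phi_v(a)=e^{\lambda(h_v(a)-h_v(0)-L)}\in(0,1].$$
Jensen's inequality gives
$$0\le-\log Y\le\lambda L\,\big\langle1+|v^{(i)\top}\zeta|+|v^{(i)\top}\zeta|^2\big\rangle .$$
By (F1), $\mathbb E\log^2Y\le C\lambda^2L^2$. Truncating $\log Y$ below at $-R$ thus changes its expectation by at most $C\lambda^2L^2/R$. Fix a large $R$, and approximate the truncated logarithm uniformly on $[0,1]$ by a polynomial. These choices depend only on $(L,C_0,\delta)$.

It remains to compare finitely many moments of the form
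$$\mathbb EY^j=\Big\langle\mathbb E\prod_{l\le j}\phi_{v_l}\big(v_l^{(i)\top}\zeta\big)\Big\rangle,$$
where $v_1,\dots,v_j$ are drawn independently from $\langle\cdot\rangle$. The products are bounded by 1. On bounded sets they are Lipschitz, with constants independent of $n$, of the $v_l$ and of the other rows. By (F1) and Claim B.3, the moments for the two choices of $\zeta$ are as close as we wish once $d_0$ is large and $\eta$ is small. ∎

The next claim is the Gaussian estimate. For $K=1$, it is a form of the argument of Montanari and Zhou (2022).

**Claim B.5.** *Assume [A2]. Let $B_1,\dots,B_K$ be nonzero $p\times p$ matrices, and let $\mathcal U$ be the closure of*
$$\{(B_kw/\|B_kw\|)_{k\le K}:\ B_kw\ne0\text{ for all }k\}.$$
*Fix $c_1,\dots,c_n$, a closed set $\mathcal A\subset\mathbb R^n$, and $R=\sqrt p+\delta\sqrt n$ with $\delta>0$. For independent standard Gaussian $g_i\in\mathbb R^p$ and $h\in\mathbb R^n$,*
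$$\mathbb P\big(\exists u\in\mathcal U:\operatorname{dist}((u_{c_i}^\top g_i)_i,\mathcal A)\ge R\big)\le2^K\,\mathbb P(h\notin\mathcal A)+o(1),$$
*where the $o(1)$ term depends only on $(n,r,K,\delta)$.*

*Proof.* Let $\mathcal T$ be a nonempty compact subset of $\{m:\operatorname{dist}(m,\mathcal A)\ge R\}$. If there is none, the claim is trivial. For a unit vector $\lambda\in\mathbb R^n$, let $\lambda^k$ be its restriction to $\{i:c_i=k\}$. With further independent standard Gaussians $G_k\in\mathbb R$ and $\xi_k\in\mathbb R^p$, define
$$Y=\sum_i\lambda_iu_{c_i}^\top g_i+\sum_k\|\lambda^k\|G_k,\qquad Y'=\lambda^\top h+\sum_k\|\lambda^k\|\,\xi_k^\top u_k .$$
The covariance of $Y$ at $(u,\lambda)$ and $(\bar u,\bar\lambda)$ exceeds that of $Y'$ by
$$\sum_k\big(\|\lambda^k\|\|\bar\lambda^k\|-\langle\lambda^k,\bar\lambda^k\rangle\big)\big(1-u_k^\top\bar u_k\big)\ge0,$$
with equality when $u=\bar u$. Apply (F5) with $\mathcal I=\mathcal U\times\mathcal T$ and $\psi=-\lambda^\top m$.

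If some $(u_{c_i}^\top g_i)_i$ lies in $\mathcal T$ and all $G_k\le0$, then $\min\max(Y+\psi)\le0$. If $h\in\mathcal A$, then $\min\max(Y'+\psi)\ge R-\Omega$, where
$$\Omega=\sup_{u\in\mathcal U}\Big(\sum_k(\xi_k^\top u_k)^2\Big)^{1/2}.$$
Letting $\mathcal T$ increase, we bound the probability in the claim by $2^K\big(\mathbb P(h\notin\mathcal A)+\mathbb P(\Omega\ge R)\big)$.

It remains to bound $\Omega$. For $\tau\in(\mathbb R\setminus\{0\})^K$, let $B_\tau$ be the matrix obtained by stacking $\tau_1B_1,\dots,\tau_KB_K$. Let $P_\tau$ be the projection onto its range, which has dimension at most $p$. Write $\xi=(\xi_k)_k$. Then $\Omega$ is the supremum of $\xi^\top(\alpha_ku_k)_k$ over $u\in\mathcal U$ and unit $\alpha\in\mathbb R^K$. A dense set of these unit vectors lies in the ranges of the $B_\tau$. Hence $\Omega\le\sup_\tau\|P_\tau\xi\|$.

Restrict the $B_k$ to the orthogonal complement of their common kernel, so that $P_\tau=B_\tau(B_\tau^\top B_\tau)^{-1}B_\tau^\top$. Each entry of $P_\tau$ is then a ratio of polynomials in $\tau$ of degree at most $2p$, with positive denominator.

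Compare every entry with every multiple of $(Kp)^{-2}$ in $[-1,1]$. By (F7), there are at most $p^{O(K)}$ possible outcomes for large $p$. Two values of $\tau$ with the same outcome give projections within $1/(Kp)$ in operator norm. Choose one representative for each outcome. Gaussian concentration and a union bound give $\Omega\le\sqrt p+O(\sqrt{K\log p})$ with probability $1-o(1)$. ∎

The last claim extends (F8) to approximately sparse vectors by the usual block decomposition.

**Claim B.6.** *In the setting of (F8), there is $\gamma_1=\gamma_1(r)>0$ such that, with probability tending to one, $\|\sum_i\lambda_i\zeta_i\|\ge\sqrt{p'}/2$ for all $\lambda$ with $\|\lambda\|=1$ and $\|\lambda\|_1\le\gamma_1\sqrt n$.*

*Proof.* Let $k=\lfloor\gamma_2n\rfloor$, and choose $\gamma_1$ so that $\gamma_1\sqrt n\le\sqrt k/10$ for large $n$. Split $\lambda$ into blocks of $k$ coordinates, in decreasing order of magnitude. The norms of the blocks after the first sum to at most $\|\lambda\|_1/\sqrt k\le0.1$. The first block therefore has norm at least $0.9$. By (F8),
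$$\Big\|\sum_i\lambda_i\zeta_i\Big\|\ge\sqrt{p'}\,\big(0.9\sqrt{1/2}-0.1\sqrt{3/2}\big)\ge\sqrt{p'}/2 .\qquad∎$$
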